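# Sharp limits to the global convergence of the nonmonotone affine scaling Levenberg-Marquardt method for KKT systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The affine scaling interior Levenberg-Marquardt method of Wang and Zhu regularizes by the $2q$-th power of the scaled gradient norm and uses a nonmonotone line search with memory $M\ge1$. We show that its scaled gradients tend to zero on every problem with a compact level set if and only if $q<1/2$. For each $q\ge1/2$ there is a smooth strictly convex program on which the iterates accumulate both at the solution and at nonstationary points. For $q>1/2$ the data can be polynomials. For $q<1/2$ and a merit function with Lipschitz gradient, the worst-case number of iterates with scaled gradient norm at least $\varepsilon$ is $\Theta(\varepsilon^{-p})$. The exponent $p$ is explicit, grows exponentially with $M$, and tends to infinity as $q\uparrow1/2$. This lower bound uses nonconvex merit functions with positive minimum.

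**Keywords** KKT systems, Levenberg-Marquardt method, nonmonotone line search, counterexample, lower bound

## 0 Introduction

Given a $C^1$ map $F:\mathbb R^n\to\mathbb R^n$ and $C^2$ maps $h:\mathbb R^n\to\mathbb R^{m_0}$ and $c:\mathbb R^n\to\mathbb R^m$, the Karush-Kuhn-Tucker (KKT) system asks for $\omega=(x,y,z)$ with
$$F(x)+\nabla h(x)y-\nabla c(x)z=0,\quad h(x)=0,\quad c(x)\ge0,\quad z\ge0,\quad z^Tc(x)=0.\tag{0.1}$$
Let $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$ be the Fischer-Burmeister function. Let $\Phi(\omega)$ consist of the left sides of the first two equations and the numbers $\varphi(c_i(x),z_i)$. The solutions of (0.1) are the zeros of $\Phi$, and the merit function $\Psi=\frac12\|\Phi\|^2$ is $C^1$. This leads to the reformulation [2]
$$\min\ \Psi(\omega)\quad\text{s.t.}\quad z\ge0.\tag{0.2}$$

Wang and Zhu [1] solve (0.2) by an affine scaling Levenberg-Marquardt method. Its regularization parameter is $\mu_k=\mu G_k^{2q}$, where $G_k$ is the norm of the scaled gradient. Its line search is the max-type rule of Grippo, Lampariello and Lucidi [3]. Theorem 2.1 of [1] asserts that $\liminf G_k=0$, and Theorem 2.2 that $\lim G_k=0$. Theorem 3.1 asserts that a BD-regular accumulation point is a solution and is the limit of the iterates.

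We determine how far such statements can go. The table collects the answers, for any memory $M\ge1$ and problems with a compact level set.

| Statement | $q<\frac12$ | $q=\frac12$ | $q>\frac12$ |
|---|---|---|---|
| $\min_{k\le j\le k+M}G_j\to0$ | true | true | true |
| $G_k\to0$ | true | false | false |
| For $C^\infty$ data, a KKT accumulation point forces $\Psi(\omega^k)\to0$ | true | false | false |
| The same for analytic data | true | true | false |

Every negative entry is witnessed by a strictly convex program that satisfies the hypotheses of [1]. In particular, Theorems 2.2 and 3.1 of [1] fail for all $q\ge1/2$, including the value $q=1/2$ used in its experiments.

For $0<q<1/2$ we find the sharp quantitative form of $G_k\to0$. Put
$$\rho=1-2q,\qquad \sigma=\frac{1-2q}{1-q},\qquad \lambda_a=\min\Big\{\Big(1+\frac q2\Big)\sigma^{-a},\ \rho^{-(M-1-a)}\Big\},\qquad p=\frac2\sigma\max_{0\le a\le M-1}\lambda_a.\tag{0.3}$$
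If $\nabla\Psi$ is Lipschitz, then $\sum_kG_k^p<\infty$, and no smaller exponent works. Taking $a=\lfloor(M-1)/2\rfloor$ shows that $p\ge2\sigma^{-\lceil M/2\rceil}$.

The convergence theorem of [3] requires directions bounded by a multiple of the gradient. Dai [4] obtained the lower limit under weaker growth conditions. For gradient-related directions, [5,6] bound the time to the first small gradient by $O(\varepsilon^{-2})$, with an exponent independent of the memory. Averaged reference values [7] are an alternative to the max rule, and were combined with a Levenberg-Marquardt method in [8]. We know of no published threshold on the regularization exponent for the max rule, and of no matching bounds for the method of [1].

Our examples draw on three earlier ideas. Newton's method can behave erratically near a singular zero [9]. Lower bounds can be built by prescribing a run and interpolating [10]. A function can vary along a rough arc of critical points [11].

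Section 1 states the algorithm and the basic estimates. Section 2 proves the positive results. Section 3 gives the counterexamples for $q\ge1/2$, and Section 4 the lower bound for $q<1/2$. Section 5 contains an explicit example with the parameter values of [1].

## 1 Algorithm

In this section we fix the algorithm and estimate a single iteration. Write $g=\nabla\Psi=H^T\Phi$, where $H$ is any element of the Clarke generalized Jacobian $\partial\Phi$ (see [1,2]). The scaling matrix is
$$D(\omega)=\operatorname{diag}(I,\ I,\ z_1^{-1/2},\dots,z_m^{-1/2}).$$
We put $G_k=\|D_k^{-1}g^k\|$ and $\Psi_k=\Psi(\omega^k)$.

**Algorithm 1.1** ([1]) Choose $\beta\in(0,\frac12)$, $\tau,\theta_l\in(0,1)$, $\mu\ge1$, $q\in(0,1]$, an integer $M\ge1$, and $\omega^0$ with $z^0>0$. For $k=0,1,\dots$:

1. Choose $H^k\in\partial\Phi(\omega^k)$, and put $J_k=H^kD_k^{-1}$ and $\mu_k=\mu G_k^{2q}$. Compute
$$(J_k^TJ_k+\mu_kI)\hat d^k=-D_k^{-1}g^k,\qquad d^k=D_k^{-1}\hat d^k.\tag{1.1}$$
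2. Try $\alpha=1,\tau,\tau^2,\dots$. Discard a trial that violates $z\ge0$. If a trial lands on the boundary, shorten it by a factor in $(\theta_l,1)$. Let $\alpha_k$ be the first value with
$$\Psi(\omega^k+\alpha_kd^k)\le R_k+\beta\alpha_k(g^k)^Td^k,\qquad R_k=\max_{0\le j\le\min(k,M)}\Psi_{k-j}.\tag{1.2}$$
3. Put $\omega^{k+1}=\omega^k+\alpha_kd^k$.

Two points of reading deserve comment. In [1] a multiplier is scaled when the corresponding gradient component at the stationary point is nonnegative, which is always the case. Also, we impose (1.2) after the step-back, as the analysis in [1] does. Neither point affects our examples, in which $D_k=I$ and no trial reaches the boundary.

Like the convergence theorems of [1], our results concern infinite runs with $G_k>0$, so the stopping test is omitted.

**Assumption A1** The level set $\mathcal L=\{\omega:\Psi(\omega)\le\Psi_0,\ z\ge0\}$ is compact.

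**Assumption A2** On $\mathcal L$, the norms of $D^{-1}$, $\Phi$ and all $H\in\partial\Phi$ are at most $\chi$.

**Assumption A3** The gradient $\nabla\Psi$ is $L$-Lipschitz on the convex hull of $\mathcal L$.

A1 and A2 come from [1], and A2 merely names a constant provided by A1. We use A3 only for quantitative results. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\chi$, $L$ and the parameters of the algorithm.

Put
$$t_k=\alpha_k\|\hat d^k\|,\qquad \Delta_k=-\alpha_k(g^k)^Td^k.$$
By (1.2), $\Psi_{k+1}\le R_k-\beta\Delta_k$. Hence $R_k$ is nonincreasing and the iterates stay in $\mathcal L$.

**Lemma 1.1** Under A1–A2,
$$\mu_k\|\hat d^k\|^2\le-(g^k)^Td^k\le2\Psi_k,\qquad -(g^k)^Td^k\gtrsim G_k^2,\qquad \|\hat d^k\|\le G_k^{1-2q}/\mu.\tag{1.3}$$
If $\Delta_k\to0$ along a sequence of indices, then $G_k\to0$ along it. If A3 also holds, then
$$\Delta_k\gtrsim G_k^{2+2q},\quad \Delta_k\gtrsim t_kG_k^{1+q},\quad |G_{k+1}-G_k|\lesssim t_k,\quad \Psi_{k+1}-\Psi_k\lesssim t_k^2,\tag{1.4}$$
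and for $q<1/2$,
$$t_k^2\lesssim\Delta_k^\sigma.\tag{1.5}$$

**Proof** We drop the index $k$ where possible. By (1.1),
$$-g^Td=\hat d^T(J^TJ+\mu_kI)\hat d=\Phi^TJ(J^TJ+\mu_kI)^{-1}J^T\Phi.$$
Since $\|J^T\Phi\|=G$ and $\|J\|^2+\mu_k\lesssim1$, this identity and (1.1) give (1.3).

The vector $\hat d$ minimizes $\|\Phi+J\hat d\|^2+\mu_k\|\hat d\|^2$, so $\|\Phi+Hd\|\le\|\Phi\|$. As in [1], rewrite (1.1) as
$$\mu_kd=-D^{-2}H^T(\Phi+Hd).$$
The component of $d$ belonging to $z_i$ is thus at most $z_i\chi^2/\mu_k$ in modulus. Every $\alpha<\mu_k/\chi^2$ is therefore strictly feasible.

Consider the indices with $G_k\ge\varepsilon$. On them $\mu_k$ and $-g^Td$ are bounded away from zero, and $d$ is bounded. Since $\nabla\Psi$ is uniformly continuous on bounded sets, $\alpha_k$ is bounded away from zero, and so is $\Delta_k$. This proves the second assertion.

Now assume A3. As long as the search segment stays in $\mathcal L$,
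$$\Psi(\omega+\alpha d)\le\Psi(\omega)+\alpha g^Td\,\Big(1-\frac{L\chi^2\alpha}{2\mu_k}\Big).$$
For $0<\alpha\le\mu_k\chi^{-2}\min\{1/2,\ 2(1-\beta)/L\}$, the right side is at most $\Psi(\omega)+\beta\alpha g^Td<\Psi_0$. The segment cannot leave $\mathcal L$ in this range, and all these steps are acceptable. Hence $\alpha_k\gtrsim\mu_k$, which gives the first estimate in (1.4).

The second estimate follows from the geometric mean of the two lower bounds for $-g^Td$ in (1.3). The third follows from A3 and
$$\Big|\sqrt{z_i^{k+1}}-\sqrt{z_i^k}\Big|\le\frac{|z_i^{k+1}-z_i^k|}{\sqrt{z_i^k}}\le t_k.$$
The fourth follows from A3 and $g^Td<0$.

Finally, $\Delta\ge\mu G^{2q}t^2$ and $G\ge t^{1/\rho}$. Since $2+2q/\rho=2/\sigma$, we obtain (1.5). ∎

We construct our examples as equations without constraints, so that $\Phi=F$ and $D=I$. The next lemma turns each of them into a KKT system with an inequality. The nondegeneracy condition of [1] requires $z_i>0$ whenever $\partial\Psi/\partial z_i=0$. At a point where $\Phi$ is $C^1$, BD-regularity means that $\Phi'$ is nonsingular.

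**Lemma 1.2** Let $F_0:\mathbb R^{n-1}\to\mathbb R^{n-1}$ be $C^1$ with $\|F_0\|$ coercive. Consider (0.1) with no equality constraints and
$$F(x',x_n)=(F_0(x'),\,x_n+1),\qquad c(x)=x_n.$$
Then A1, A2 and nondegeneracy hold. The stationary points of (0.2) are the points $(x',0,1)$ with $F_0'(x')^TF_0(x')=0$. A point $(x',0,1)$ is BD-regular exactly when $F_0'(x')$ is nonsingular. A run started with $(x_n,z)=(0,1)$ keeps these values and coincides in $x'$ with the run for $F_0=0$.

**Proof** The map $\Phi$ splits into $F_0$ and the block $(x_n+1-z,\ \varphi(x_n,z))$. The norm of this block is coercive on $z\ge0$ and vanishes only at $(0,1)$. For $z>0$ its Jacobian determinant is $\varphi_a+\varphi_b\le\sqrt2-2<0$. For $z=0$ we have $\partial\Psi/\partial z=-1-|x_n|<0$. At $(x_n,z)=(0,1)$, equation (1.1) is block diagonal, $D=I$, and the second block has zero right side. All assertions follow. ∎

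If $F_0=\nabla f$, this is the KKT system of
$$\min\ f(x')+\tfrac12x_n^2+x_n\quad\text{s.t.}\quad x_n\ge0,$$
which is strictly convex when $f$ is.

## 2 Global convergence

This section proves the positive entries of the table, and then the summability bound. No nondegeneracy condition is needed.

**Theorem 2.1** Assume A1–A2.

1. For every $q$, $\min_{k\le j\le k+M}G_j\to0$.
2. If $q<1/2$, then $G_k\to0$ and $\Psi_k$ converges.
3. If $q=1/2$, the data $F,h,c$ are analytic, and some accumulation point solves (0.1), then $\Psi_k\to0$.

**Proof** (1) We have $R_{k+M+1}=\Psi_{j+1}$ for some $j\in[k,k+M]$. For this $j$,
$$\beta\Delta_j\le R_k-R_{k+M+1}\to0.\tag{2.1}$$
Apply Lemma 1.1.

(2) We use the induction of [3]. Let $R_\infty=\lim R_k$, and let $l(k)\in[k-M,k]$ attain $R_k$. Suppose that $\Psi_{l(k)-i}\to R_\infty$, as is true for $i=0$. Then (1.2) gives $\Delta_{l(k)-i-1}\to0$, and hence $G_{l(k)-i-1}\to0$. Because $q<1/2$, the corresponding steps tend to zero by (1.3). Thus $\Psi_{l(k)-i-1}\to R_\infty$.

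Every $k$ has the form $l(k+M)-i$ with $0\le i\le M$. Therefore $\Psi_k\to R_\infty$, so $\Delta_k\to0$ and $G_k\to0$.

(3) Substitute $z_i=\zeta_i^2/4$ in $\Psi$. The resulting function is $C^1$ and subanalytic, and its gradient has norm $\|D^{-1}g\|$. The Łojasiewicz inequality [12] states that such a function $V$ satisfies $|V-V(a)|^\theta\le C\|\nabla V\|$ near each critical point $a$, for some $\theta<1$.

By compactness, there are $C$ and $\theta<1$ with $\Psi_k^\theta\le CG_k$ whenever $\Psi_k$ is small. For such $k$, (1.3) gives
$$\|\hat d^k\|^2\le2C\Psi_k^{1-\theta}.$$
Thus $\Psi_{k_j}\to0$ implies $\Psi_{k_j+1}\to0$. Repeating this $M$ times gives $R_{k_j+M}\to0$, and hence $\Psi_k\to0$. ∎

Let $\mathcal N(\varepsilon)$ be the number of indices with $G_k\ge\varepsilon$. To bound it, we follow the gradients forward from one large merit value and the decreases backward from the next.

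**Theorem 2.2** Assume A1–A3 and $q<1/2$. With $p$ as in (0.3), $\sum_kG_k^p\lesssim1$. In particular, $\mathcal N(\varepsilon)\lesssim\varepsilon^{-p}$.

**Proof** Fix $k\ge M+1$ and put
$$\eta=R_{k-M-1}-R_{k+M+1},\qquad e_j=R_{k-M-1}-\Psi_j\quad(j\ge k-M-1).$$
These numbers lie in $[0,\chi^2/2]$, and $\beta\Delta_j\le e_{j+1}$.

Call $j\in[k-M,k+M+1]$ *high* if $e_j\le\eta$. Any $M+1$ consecutive indices in this range include a high one, because their largest merit value is at least $R_{k+M+1}$. So there are high indices $l\le k<l'$ with $l'-l\le M+1$. Put $a=M-1-(k-l)$, so that $-1\le a\le M-1$.

At a high index $j$, (1.4) and (1.5) give
$$G_j\lesssim G_{j-1}+t_{j-1}\lesssim\eta^{1/(2+2q)}+\eta^{\sigma/2}\lesssim\eta^{\sigma/2}.\tag{2.2}$$
By (1.3) and (1.4), $G_{j+1}\lesssim G_j^\rho$ for all $j$. Moving forward from $l$, we obtain
$$G_k\lesssim\eta^{(\sigma/2)\rho^{M-1-a}}.\tag{2.3}$$

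In the other direction, $e_j\lesssim e_{j+1}+t_j^2\lesssim e_{j+1}^\sigma$. Since $l'-1-k\le a+1$, moving backward from $l'$ gives
$$\Delta_j\lesssim\eta^{\sigma^{a+1}}\qquad(k\le j<l').\tag{2.4}$$

If $G_{l'}\ge G_k/2$, then $G_k\lesssim\eta^{\sigma/2}$ by (2.2). Otherwise, consider the steps from $k$ until the gradient norm first falls below $G_k/2$. There are at most $M+1$ of them. By (1.4), one of them has $t_j\gtrsim G_k$ and $G_j\ge G_k/2$. Hence
$$G_k^{2+q}\lesssim\Delta_j\lesssim\eta^{\sigma^{a+1}}.\tag{2.5}$$
For $a=-1$ this again gives $G_k\lesssim\eta^{\sigma/2}$. For $a\ge0$, (2.3) and (2.5) give $G_k\lesssim\eta^{\sigma/(2\lambda_a)}$.

Since every $\lambda_a\ge1$, in all cases
$$G_k^p\lesssim R_{k-M-1}-R_{k+M+1}.$$
The right sides sum to at most $(2M+2)\Psi_0$. The first $M+1$ gradients are bounded by A2. ∎

**Remark 2.1** Under A3, (2.1) and (1.4) show that the *first* index with $G_k<\varepsilon$ is $O(\varepsilon^{-2-2q})$ for every $q$. Our negative results concern the whole sequence, and do not say that a stopping test with positive tolerance is never met.

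## 3 Counterexamples

In this section the merit function has only one stationary point, which is the solution. The iterates come arbitrarily close to it and are thrown back each time. All parameters other than $q$ are arbitrary.

In one variable, at a point with $F>0$ and $F'>0$, equation (1.1) reads
$$d=-\Big(\frac{F'}{F}+\mu(FF')^{2q-1}\Big)^{-1}.\tag{3.1}$$

**Theorem 3.1** Let $q\ge1/2$. There is an odd, unbounded $C^\infty$ function $F:\mathbb R\to\mathbb R$, with $F'(x)>0$ for $x\ne0$, and a run of Algorithm 1.1 with these properties:

1. Every step has $\alpha_k=1$.
2. The accumulation points are the solution $0$ and $2M$ nonstationary BD-regular points.
3. For a fixed $s>0$, at least $M$ of any $M+1$ consecutive iterates have $G_k\ge s$.

Thus the window in Theorem 2.1(1) cannot be shortened.

**Proof** *The cycle.* Where $F(x)=x+s>0$, a unit step changes the residual $r=x+s$ into
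$$U(r)=\frac{\mu r^{1+2q}}{1+\mu r^{2q}}.$$
The map $U$ is an increasing diffeomorphism of $(0,\infty)$ with $U(r)<r$. Put
$$r_0=\frac1{2+2\mu},\qquad s=U^M(r_0),\qquad b_i=U^i(r_0)-s,$$
where the powers denote iterates. Then $b_0>\dots>b_{M-1}>b_M=0$.

For a sufficiently small $a_0>0$, define
$$a_j=2^{-j}a_0,\qquad x_j=U^{-M}(s+a_j)-s,\qquad \ell_j=a_j+x_{j+1},\qquad \phi_j=e^{-1/a_j}.$$
Then $x_j\downarrow b_0$, $x_j-x_{j+1}\asymp a_j$, and $b_0\le\ell_j\le1/(1+\mu)$.

Because $q\ge1/2$, the function $\nu\mapsto\nu+\mu(\nu\phi_j^2)^{2q-1}$ is at most $1+\mu\le1/\ell_j$ at $\nu=1$. It exceeds $1/\ell_j$ at $\nu=1/\ell_j$. Choose $\nu_j\in[1,1/b_0]$ at which it equals $1/\ell_j$. By (3.1), the conditions
$$F(a_j)=\phi_j,\qquad F'(a_j)=\nu_j\phi_j\tag{3.2}$$
make the unit step from $a_j$ land at $-x_{j+1}$.

*The function.* Take $\zeta\in C_c^\infty(-\frac14,\frac14)$ with $\zeta(0)=0$, $\zeta'(0)=1$ and $\zeta'\le1$. On $(0,2a_0]$ put
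$$\vartheta(x)=x-\sum_j(1-\nu_ja_j^2)\,a_j\,\zeta(x/a_j-1),\qquad F(x)=e^{-1/\vartheta(x)}.$$
The summands have disjoint supports, and $0<\nu_ja_j^2<1$. Hence $\vartheta'>0$ and $\vartheta(x)\asymp x$. Also $\vartheta^{(i)}(x)=O(x^{1-i})$ for each $i$. It follows that $F'>0$, that (3.2) holds, and that all derivatives of $F$ tend to zero at $0$.

Put $F(x)=x+s$ for $x\ge b_{M-1}$. For small $a_0$ we have $2a_0<b_{M-1}$ and $F(2a_0)<s$. The two pieces can therefore be joined smoothly with positive derivative. Extend $F$ as an odd function.

*The run.* Start at $x_0$. From $\pm x_j$, $M$ unit steps taken in the affine region lead to $\pm a_j$. One more leads to $\mp x_{j+1}$. It remains to check (1.2).

For a step from the positive affine region, $d=U(r)-r<0$ and
$$\tfrac12U(r)^2-\tfrac12r^2\le\tfrac12rd\le\beta gd.$$
The last of these $M$ steps ends with the even smaller residual $\phi_j<s+a_j$. So these steps are accepted, and by symmetry so are those on the negative side.

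At $\pm a_j$ the memory still contains $\Psi(x_j)$. We have $\Psi(x_j)-\Psi(x_{j+1})\gtrsim a_j$, whereas $|gd|\le\phi_j^2$ by (1.3). For small $a_0$, this step is accepted for every $j$.

The accumulation points are $0,\pm b_0,\dots,\pm b_{M-1}$. In the affine region $F'=1$ and $|g|\ge s$. ∎

By Theorem 2.1(3), this example cannot be made analytic when $q=1/2$. For every larger $q$, a convex polynomial suffices, and the failure occurs on an open set.

**Theorem 3.2** Let $q>1/2$. There are a strictly convex polynomial $f$ on $\mathbb R^2$ and a number $b>0$ such that, for $F=\nabla f$:

1. $\Psi$ is coercive, and the minimizer $0$ of $f$ is its only stationary point.
2. From a nonempty open set of starting points in $\mathbb R^2$, Algorithm 1.1 takes only unit steps, $x^{2j+1}\to0$, and $x^{2j}\to(0,b)$.

**Proof** Choose an even $N\ge4$ with $2q(2N-3)\ge2N+2$. We take
$$f(u,v)=\delta\big(u^N\psi(v)+u^{2N}\big)+Q(v),\qquad \psi(v)=4+(v+\tfrac12)^2.$$
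The first term will throw the iterates away from the origin. The polynomial $Q$ will bring them back. Put
$$A(v)=\begin{pmatrix}N(N-1)\psi&N\psi'\\N\psi'&\psi''\end{pmatrix},\qquad E(v)=\frac{\det A(v)}N=8(N-1)-2(N+1)(v+\tfrac12)^2.$$
The matrix $A(v)$ is positive definite for $|v|\le1$, and
$$A^{-1}\binom{N\psi}{\psi'}=\frac1E\binom{\psi\psi''-\psi'^2}{-\psi\psi'}.\tag{3.3}$$
Let $S(v)=v+\psi\psi'/E$, and define
$$b=S(0)=\frac{17}{30N-34},\qquad s=S'(0)>0,\qquad \kappa=1-\frac{\psi\psi''-\psi'^2}{E}\Big|_{v=0}=1-\frac{15}{15N-17}\in(0,1).$$

*Choice of $Q$.* For $\eta\in(0,1)$, let $a$ solve the linear equation
$$1+\eta(a-\eta)+(2q-1)(1-\eta)(\eta+a)=\kappa/s.\tag{3.4}$$
Since $q>1/2$, the solution exists and stays bounded as $\eta\to0$. Define a polynomial $\Pi$ by $\Pi(0)=0$ and
$$\Pi'(t)=t^{N+2}\big[\eta+\eta(a-N-2)(t-1)+B(t-1)^2\big],$$
where $B$ is chosen so that $\Pi(1)=1$.

As $\eta\to0$, $B$ tends to a positive limit. The discriminant of the bracket is $O(\eta^2)-4\eta B$, so we can fix $\eta$ with the bracket positive on $\mathbb R$. Note that $\Pi'(1)=\eta$ and $\Pi''(1)=\eta a$.

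Choose $\phi>0$ with $b\mu(\phi^2\eta/b)^{2q-1}=1-\eta$. Put $P(v)=\phi\Pi(v/b)$ and $Q(v)=\int_0^vP$. By (3.1), the unit step for the equation $P=0$ at $v>0$ is
$$T_0(v)=v-1/\Lambda(v),\qquad \Lambda=P'/P+\mu(PP')^{2q-1}.$$
Our choices give $b\Lambda(b)=1$ and
$$b^2\Lambda'(b)=\eta(a-\eta)+(2q-1)(1-\eta)(\eta+a).$$
Thus, by (3.4),
$$T_0(b)=0,\qquad T_0'(b)=\kappa/s.\tag{3.5}$$

*Convexity.* The polynomial $Q''$ has degree $N+4$ and is positive away from $0$. Choose $\delta>0$ with $Q''\ge\delta\psi'^2$ for $|v|\ge1$.

Let $u\ne0$. If $|v|\le1$, then $\nabla^2f$ is positive definite because $A(v)$ is. If $|v|\ge1$, the same conclusion follows from
$$f_{uu}>\delta N^2u^{2N-2},\qquad f_{vv}>\delta\psi'^2,\qquad f_{uv}=\delta Nu^{N-1}\psi'.$$
So $f$ is convex. It grows superlinearly, so $\|\nabla f\|$ is coercive. A coercive convex polynomial is strictly convex.

The gradient $g=\nabla^2f\,\nabla f$ is nonzero when $u\ne0$. On $u=0$ it equals $(0,PP')$, which vanishes only at $v=0$. This proves (1).

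*The unit step near the origin.* Let $T(x)=x+d(x)$. Suppose that $u>0$ is small and $|v|\le4u$. With $\Sigma=\operatorname{diag}(u,1)$ and $H=\nabla^2f$,
$$\Sigma F=\delta u^N\big[(N\psi,\psi')^T+O(u^2)\big],\qquad \Sigma H\Sigma=\delta u^N\big[A(v)+O(u^2)\big].$$
Hence $\|H^{-1}\|=O(u^{-N})$ and $\|g\|=O(u^{2N-3})$. By the choice of $N$, $\mu_k\|H^{-1}\|^2=O(u^2)$. Since $d=-(I+\mu_kH^{-2})^{-1}H^{-1}F$, formula (3.3) yields
$$T(u,v)=(\kappa u,\ b+sv)+O(u^2).\tag{3.6}$$

*The unit step near $(0,b)$.* Here $F=(0,P(v))+O(u^2)$ and $H=\operatorname{diag}(0,P'(v))+O(u^2)$. The step depends smoothly on $(F,H)$, since $g\ne0$. For $|\xi|\le3u$, (3.5) gives
$$T(u,\ b+s\xi)=(u,\ \kappa\xi)+O(u^2).\tag{3.7}$$

*The run.* In the coordinates $(u,\xi)$ around $(0,b)$, two unit steps therefore act by
$$(u,\xi)\mapsto\kappa(u,\xi)+O(u^2).$$
Start with a sufficiently small $u_0>0$ and $u_0<\xi_0<2u_0$. Each pair of steps multiplies $u_j$ by $\kappa+O(u_j)$ and changes $\xi_j/u_j$ by $O(u_j)$. By induction, $u_j$ decreases geometrically and $1/2\le\xi_j/u_j\le3$ for all $j$. This gives the two limits in (2).

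It remains to check (1.2). At $x^{2j}$, its right side is at least $(1-2\beta)\Psi(x^{2j})$ by (1.3). This is bounded away from zero, while $\Psi(x^{2j+1})=O(u_j^{2N-2})$. So the step towards the origin is accepted.

Next,
$$\Psi(x^{2j})=\tfrac12P(b)^2+P(b)P'(b)s\,\xi_j+O(u_j^2).$$
Thus $\Psi(x^{2j})-\Psi(x^{2j+2})$ is at least a fixed positive multiple of $u_j$. At $x^{2j+1}$, the memory contains $\Psi(x^{2j})$ and $|g^Td|=O(u_j^{2N-2})$. So the step away from the origin is accepted too. ∎

**Remark 3.1** The gap in the proof of [1, Theorem 2.2] occurs at its equations (2.29)–(2.30). The estimate (2.28) there holds only where $G_k$ is bounded away from zero, but it is applied at the indices $l(k)-1$. In our examples the gradient tends to zero at those indices and the step does not.

**Remark 3.2** For $F(x)=x$ the iteration is $|x^{k+1}|=U(|x^k|)$, which has order exactly $1+2q$. Hence no choice of $q$ guarantees both quadratic convergence at regular solutions and $G_k\to0$ on all problems satisfying A1.

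## 4 Lower bound

In this section we show that the exponent in Theorem 2.2 is optimal. Moreover, every $p$-summable sequence is dominated, up to a constant, along some run.

**Theorem 4.1** Fix the parameters of Algorithm 1.1, with $0<q<1/2$.

1. There are constants $\chi,L$ such that, for every small $\varepsilon>0$, some nondegenerate system (0.1) with $n=6$ and $m=1$ satisfies A1–A3 with these constants and has a run with $\mathcal N(\varepsilon)\gtrsim\varepsilon^{-p}$.
2. There is a dimension $n=n(q,M)$ with the following property. For every sequence $a_j>0$ with $\sum a_j^p<\infty$, some nondegenerate system satisfying A1–A3 has a run with
$$G_{k_0+j(M+1)}\ge\delta a_j\qquad(j\ge0)$$
for some $\delta>0$ and $k_0$. In particular, there is a single run with $\sum_kG_k^{p'}=\infty$ for all $0<p'<p$.

The maps $F$ constructed below have locally Lipschitz Jacobians, and the systems have no solution. We do not claim that $p$ is optimal within the class of convex programs.

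The proof needs two lemmas. The first interpolates prescribed data while making the function large away from them.

**Lemma 4.1** Let $X\subset\mathbb R^n$ be nonempty and bounded. Suppose that numbers $V_x$ and vectors $g_x$, for $x\in X$, are bounded by $C_0$ and satisfy
$$\|g_x\|\le C_0\|x-x'\|,\qquad |V_x-V_{x'}|\le C_0\|x-x'\|^2\qquad(x\ne x'\in X).\tag{4.1}$$
For each $K>0$ there is a function $V$ with these values and gradients on $X$ such that
$$V(\bar x)\ge V_x-\|g_x\|^2-C_1\|\bar x-x\|^2+K\operatorname{dist}(\bar x,X)^2\qquad(x\in X,\ \bar x\in\mathbb R^n).\tag{4.2}$$
Here $C_1$ depends only on $n$ and $C_0$. The gradient $\nabla V$ is Lipschitz, with a constant depending only on $n$, $C_0$ and $K$.

**Proof** We use two results from [13, Chapter VI].

Whitney's extension theorem applies to bounded data on a closed set with $\|g_x-g_{x'}\|=O(\|x-x'\|)$ and first-order Taylor remainders $O(\|x-x'\|^2)$. It gives an extension $V_0$ whose gradient has a Lipschitz constant controlled by these bounds and $n$. By (4.1), our data extend to $\overline X$ and meet these conditions.

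The regularized distance theorem gives a function $\varrho$ comparable to $\operatorname{dist}(\cdot,X)$ and smooth outside $\overline X$. It satisfies $\|\nabla\varrho\|=O(1)$ and $\|\nabla^2\varrho\|=O(1/\varrho)$, with constants depending only on $n$. Normalize it so that $\varrho\ge\operatorname{dist}(\cdot,X)$. Then $\varrho^2$ has a Lipschitz gradient and vanishes on $X$ together with its gradient.

Take $V=V_0+K\varrho^2$. Taylor's inequality for $V_0$ gives (4.2). ∎

**Lemma 4.2** Let $0<q<1/2$, and fix $\nu\ge1$ and $B\ge1$. There is $\eta_0\in(0,1)$ with the following property. Let $\varepsilon_j>0$ and $s_j=\sum_{i\ge j}\varepsilon_i^p$. Let $w_j$ be a bounded sequence in $\mathbb R^\nu$, and suppose that
$$s_0\le\eta_0,\qquad \tfrac12\le\frac{\varepsilon_{j+1}}{\varepsilon_j}\le2,\qquad \|w_{j+1}-w_j\|\le B\varepsilon_j,\qquad \|w_j-w_i\|\ge|s_j-s_i|^{1/p}.\tag{4.3}$$
Then some equation $F=0$ in $\mathbb R^{\nu+4}$, with $\Psi$ coercive and $\nabla\Psi$ globally Lipschitz, has a run with $G_{k_0+j(M+1)}=\varepsilon_j$ for all $j$. The constants $\eta_0,\chi,L$ depend only on $\nu$, $B$ and the parameters of the algorithm.

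**Proof** In this proof, implied constants depend only on $\nu$, $B$ and the parameters.

*Step 1: the form of $F$.* Write $x=(v,u,\xi,w)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^\nu$. For a positive function $V$, put
$$F(x)=\sqrt{2V(x)}\,(\cos v,\ \sin v,\ 0,\dots,0).$$
Then $\Psi=V$ and $H^TH=gg^T/(2V)+2V\mathbf e_1\mathbf e_1^T$. The Sherman-Morrison formula gives
$$d=-\kappa W^{-1}g,\qquad W=2V\mathbf e_1\mathbf e_1^T+\mu\|g\|^{2q}I,\qquad \kappa=\Big(1+\frac{g^TW^{-1}g}{2V}\Big)^{-1}.\tag{4.4}$$
The step depends only on the value and gradient of $V$. If $V\ge1/2$ and $0<\|g\|\le1$, then $1/2\le\kappa\le1$.

*Step 2: the prescribed run.* The exponents in (0.3) satisfy
$$\lambda_a\ge1,\qquad \lambda_0\le1+q/2,\qquad \lambda_{M-1}=1,\qquad \rho\lambda_a\le\lambda_{a+1}\le\lambda_a/\sigma.\tag{4.5}$$
Choose $r\in\{1,\dots,M\}$ with $2\lambda_{r-1}/\sigma=p$.

The run consists of groups $x_{j,0},\dots,x_{j,M}$ for $j\ge0$. Prescribe the gradient norms
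$$G_{j,a}=\varepsilon_j^{\lambda_a/\rho}\quad(a<M),\qquad G_{j,M}=\varepsilon_j.$$
Put
$$e_{j,0}=\varepsilon_j^{2+q},\qquad e_{j,a}=\varepsilon_j^{2\lambda_{a-1}/\sigma}\quad(a\ge1),$$
so that $e_{j,r}=s_j-s_{j+1}$. Prescribe the values
$$V_{j,r}=1+As_{j+1},\qquad V_{j,a}=1+A(s_{j+1}-e_{j,a})\quad(a\ne r).$$
The constant $A$ is fixed below. We then take $\eta_0$ small enough that all these values lie in $[\frac34,\frac54]$ and all $\varepsilon_j\le\frac12$.

Every point of group $j$ will have $(\xi,w)=(\xi_j,w_j)$. Here $\xi_j=(\varepsilon_j,0)$ for even $j$ and $\xi_j=(0,\varepsilon_j)$ for odd $j$. Begin with $x_{0,0}=(0,0,\xi_0,w_0)$.

For $a<M$, prescribe the gradient $\pm G_{j,a}\mathbf e_2$, with one sign for the whole group. Let $x_{j,a+1}$ result from the unit step (4.4). The points of the group then lie in order on a line. Since $1+1/\rho=2/\sigma$,
$$\|x_{j,a+1}-x_{j,a}\|\asymp\varepsilon_j^{\lambda_a},\qquad -g^Td\le e_{j,a+1}.\tag{4.6}$$

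The step from $x_{j,M}$ is a shortened one. Let $\alpha$ be the power of $\tau$ with $\tau\varepsilon_j^q<\alpha\le\varepsilon_j^q$. Let $b_j=(\xi_{j+1}-\xi_j,\ w_{j+1}-w_j)$, so that $\|b_j\|\asymp\varepsilon_j$. Prescribe the gradient
$$g=\Big(\pm\sqrt{\varepsilon_j^2-\gamma^2},\ \ 0,\ \ -\gamma\,b_j/\|b_j\|\Big).$$
By (4.4), the $(\xi,w)$ part of $\alpha d$ equals $b_j$ exactly when
$$\kappa\gamma=\gamma_0,\qquad \gamma_0=\mu\varepsilon_j^{2q}\|b_j\|/\alpha\asymp\varepsilon_j^{1+q}.$$
For small $\eta_0$ we have $2\gamma_0<\varepsilon_j$. Since $\kappa\in[\frac12,1]$ depends continuously on $\gamma$, there is a solution $\gamma\in[\gamma_0,2\gamma_0]$. Put $x_{j+1,0}=x_{j,M}+\alpha d$. Then
$$\|\alpha d\|\le C_2\varepsilon_j,\qquad -\alpha g^Td\le\alpha\Big(\varepsilon_j^2+\frac{\gamma^2}{\mu\varepsilon_j^{2q}}\Big)\lesssim e_{j+1,0}.\tag{4.7}$$

These estimates use the prescribed values only through $V\ge1/2$. We can therefore fix $A$, independently of $\eta_0$, so that the step arriving at any $x_{j,a}$ satisfies
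$$\Delta\le Ae_{j,a}.\tag{4.8}$$

In each group, choose the two free signs so that $u$ and $v$ initially move towards zero. Their total displacement in the group is $O(\varepsilon_j)$. Hence the set $X$ of all prescribed points is bounded.

*Step 3: interpolation.* Let $x=x_{j,a}$ and $x'\in X\setminus\{x\}$. We claim that
$$G_{j,a}\lesssim\|x-x'\|,\qquad e_{j,a}\lesssim\|x-x'\|^2.\tag{4.9}$$
If $x'$ is earlier in the same group, the distance is $\gtrsim\varepsilon_j^{\lambda_{a-1}}$. If it is later in that group, the distance is $\gtrsim\varepsilon_j^{\lambda_a}$. In both cases (4.9) follows from (4.5).

If $x'$ lies in a group $i\ne j$, then (4.3) gives
$$\|x-x'\|\ge|s_j-s_i|^{1/p}\ge\tfrac12\max(\varepsilon_i,\varepsilon_j).$$
This proves (4.9), because $G_{j,a}\le\varepsilon_j$ and $e_{j,a}\le\varepsilon_j^2$. Since $p>2$ and $s_0<1$, we also have
$$|s_{j+1}-s_{i+1}|\le2^p|s_j-s_i|\le2^p\|x-x'\|^2.$$

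Thus (4.1) holds with a uniform constant. Apply Lemma 4.1 with
$$K\ge C_1+1,\qquad K(1-\tau)^2>C_1C_2^2+A+1.\tag{4.10}$$
By (4.2), $V\ge\frac12+\operatorname{dist}(\cdot,X)^2$. So $F$ is well defined and $\Psi=V$ is coercive. A nonnegative function with $L$-Lipschitz gradient satisfies $\|g\|^2\le2LV$. The formula for $H^TH$ therefore gives A2 with a uniform constant.

*Step 4: the line search.* Start the algorithm at $x_{0,r}$. We show by induction that it follows the prescribed points.

Consider the step towards $x_{j,a}$. The memory contains the most recent point with second index $r$. If $a\ne r$, this gives $R_k\ge1+As_{j+1}$. If $a=r$, it gives $R_k\ge1+As_j$. In both cases $R_k\ge V_{j,a}+Ae_{j,a}$. By (4.8), the prescribed step passes (1.2).

It remains to show that the longer trials from $x_{j,M}$ fail. At that point the memory contains only points of group $j$, so
$$R_k\le V_{j,M}+A\varepsilon_j^2.$$
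A longer trial has the form $\bar x=x_{j,M}+\Theta\alpha d$ with $\Theta\ge1/\tau$. One of its two $\xi$ coordinates equals $(1-\Theta)\varepsilon_j$, whereas both are nonnegative on $X$. Hence
$$\operatorname{dist}(\bar x,X)\ge(1-\tau)\Theta\varepsilon_j.$$
By (4.2), (4.7) and (4.10),
$$V(\bar x)\ge V_{j,M}-\varepsilon_j^2+\big(K(1-\tau)^2-C_1C_2^2\big)\Theta^2\varepsilon_j^2>R_k.$$
The trial is rejected. The lemma follows with $k_0=M-r$. ∎

**Proof of Theorem 4.1** (1) Take $\nu=B=1$ and $j_*=\lfloor\eta_0\varepsilon^{-p}\rfloor-1$. Let the first $j_*$ numbers $\varepsilon_j$ equal $\varepsilon$, and let each later one be half its predecessor. Put $w_j=\sum_{i<j}\varepsilon_i$. Then (4.3) holds, because the $\ell^1$ norm dominates the $\ell^p$ norm. Lemma 4.2 gives a run in $\mathbb R^5$ with $\mathcal N(\varepsilon)\ge j_*$.

Now apply Lemma 1.2. The added block is fixed, and its merit function has a Lipschitz gradient, because $\varphi^2$ is positively homogeneous of degree two and smooth away from $0$. So $\chi$ and $L$ remain independent of $\varepsilon$.

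(2) Assouad's embedding theorem [14] provides $\nu$ and $B$, depending only on $p$, and a map $\Gamma:[0,1]\to\mathbb R^\nu$ with
$$|s-s'|^{1/p}\le\|\Gamma(s)-\Gamma(s')\|\le B|s-s'|^{1/p}.$$
Put $\varepsilon_j=\delta\sum_i2^{-|i-j|}a_i$. Then $\varepsilon_j\ge\delta a_j$, and consecutive ratios lie in $[\frac12,2]$. By Young's convolution inequality, $s_0\le\eta_0$ for small $\delta$. The points $w_j=\Gamma(s_j)$ satisfy (4.3), so Lemmas 4.2 and 1.2 apply.

For the last assertion, take $a_j^p=1/\big((j+2)\log^2(j+2)\big)$. ∎

## 5 Numerical example

The experiments in [1] use $\beta=0.2$, $\mu=1$, $q=\tau=0.5$ and $M=5$. For these values the failure of $G_k\to0$ can be checked by hand on a polynomial. Let
$$F(x)=1+336x^3+976x^4+768x^5,\qquad F'(x)=16x^2(63+244x+240x^2).$$
The quadratic factor has negative discriminant, so $F$ is the derivative of a strictly convex sextic. We have
$$F(-\tfrac12)=-4,\qquad F'(-\tfrac12)=4,\qquad F''(-\tfrac12)=0,\qquad F(-1)=-127.$$
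For $x\ne0$, the step is $d=-F/(F'+|F|)$.

Start at $x=-\frac12-\xi$ with a sufficiently small $\xi>0$. There $\Psi=8+16\xi+O(\xi^2)$. The unit step leads to $-\frac34\xi+O(\xi^2)$, where $\Psi<\frac12$, and it is accepted.

At the new point, $d=-1+O(\xi^2)$ and $gd=O(\xi^2)$. The unit step is rejected because $F(-1)=-127$. The half step leads to $-\frac12-\frac34\xi+O(\xi^2)$. Its merit value lies $4\xi+O(\xi^2)$ below the value at $-\frac12-\xi$, so it is accepted.

The pattern repeats, with $\xi$ decreasing geometrically. The iterates accumulate at $-\frac12$ and $0$, neither of which is a solution, and $G_{2j}\to16$.

With a monotone search, the same starting point leads to the solution. Indeed, the proof of Theorem 2.1(1) also covers $M=0$, and the solution is the only stationary point with $\Psi<\frac12$.

Table 5.1 evaluates (0.3) for several exponents below the threshold.

**Table 5.1** The optimal exponent $p$ (rounded)

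| | $M=1$ | $M=2$ | $M=5$ | $M=10$ |
|---|---|---|---|---|
| $q=0.1$ | 2.25 | 2.36 | 2.99 | 4.39 |
| $q=0.25$ | 3 | 3.38 | 7.59 | 25.63 |
| $q=0.4$ | 6 | 7.2 | 64.8 | 1749.6 |
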